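\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\a{\alpha}
\def\e{\varepsilon}
\def\CD{{}^C_0D_t}
\def\cB{\mathcal B}
\def\cQ{\mathcal Q}
\def\cT{\mathcal T}
\def\cN{\mathcal N}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sgn}{sgn}

\title[Switchings with integer and fractional order derivatives]
{The Number of Switchings in Time-Optimal Control
with Integer and Fractional Order Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study time-optimal controls of controllable single-input systems
$M\dot x+N\,\CD^\a x=Ax+bu$, $|u|\le1$, where $M,N$ are scalars, $0<\a<1$,
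and the $n\times n$ matrix $A$ has real spectrum. For $N=0$ such controls
switch at most $n-1$ times. For $M,N>0$ we prove that the largest number of
switchings lies between $2n-2$ and $C_\a n$. The linear upper bound includes
all irrational orders, for which Descartes' rule gives only a quadratic one.
For $\a=1/2$ and negative spectrum the maximum is exactly $2n-2$, whereas for
every $\a>1/2$ we construct problems that need at least $(3-\a)n-3$
switchings. For $MN<0$ there is no bound, even with one state.
\end{abstract}

\maketitle

\section{Introduction}

For $0<\a<1$, the left Caputo derivative of an absolutely continuous function
$x$ is
$$
\CD^\a x(t)=\frac1{\Gamma(1-\a)}\int_0^t(t-\tau)^{-\a}\dot x(\tau)\,d\tau .
$$
Background on this operator, and on the right Riemann--Liouville derivative
${}_tD_T^\a$, can be found in \cite{Kilbas}. Pooseh, Almeida and Torres
\cite{PAT} considered optimal control problems with free terminal time whose
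dynamics contain derivatives of two orders,
\begin{equation}
\label{PATdyn}
M\dot x(t)+N\,\CD^\a x(t)=f(t,x(t),u(t)).
\end{equation}
They derived a Hamiltonian system and transversality conditions, which become
the classical ones for $N=0$, and noted that their method extends to several
states.

In the classical theory such conditions have a strong refinement. If
$f=Ax+bu$, the $n$ eigenvalues of $A$ are real, and the system is controllable,
then a time-optimal control with $|u|\le1$ switches at most $n-1$ times. This
is Feldbaum's theorem \cite{Feldbaum,Pontryagin}. It reduces the search for the
control and the terminal time to a search for $n$ numbers and a sign. We ask
how far the conditions of \cite{PAT} can be refined in the same way.

Let $S_n$ be the supremum of the number of switchings under Feldbaum's
hypotheses, for the dynamics \eqref{PATdyn}. For $M,N>0$ we prove
\begin{align*}
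2n-2\le S_n&\le C_\a n &&\text{if } 0<\a<1,\\
S_n&\ge 3n-3-\lfloor n\a\rfloor &&\text{if } 1/2<\a<1 .
\end{align*}
So the classical bound fails for every order as soon as $n\ge2$, but a bound
that is linear in $n$ and independent of the terminal time survives. For $MN<0$
we show that $S_n=\infty$. We do not determine the best constant $C_\a$.

Time-optimal control of fractional systems, including the bang-bang form of the
controls, is treated in \cite{Matychyn,MO,Tricaud}. Switching counts for
ordinary systems with nonreal spectrum are given in \cite{Dalin,Qin}. The
closest work on sign changes is Simon's characterization of the total
positivity of stable semigroups \cite{Simon}, which concerns the kernel behind
the case $M=0$. We know of no published switching bound for \eqref{PATdyn} with
$MN\ne0$.

The upper bound comes down to counting the positive zeros of a polynomial of
degree at most $2n$ in $r$ and $r^\a$. For irrational $\a$ a general polynomial
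of this kind can have about $2n^2$ zeros, and estimates for such polynomials
depend on Diophantine properties of $\a$ \cite{Coman}. We use the fact that our
polynomial is the numerator of a difference of two values of one rational
function. Counting zeros by analytic continuation and Jensen's formula is a
standard method (see, e.g., \cite{Tijdeman,Toth}). The work here lies in
finding a lower bound at every scale, with losses that add up to $O(n)$.

The lower bound for $\a>1/2$ rests on two results from probability. We write
$\Omega=\mathbb C\setminus(-\infty,0]$.

\begin{theorem}[{\cite[Proposition~6]{BKKK}, \cite[Corollary~1.2]{Kwasnicki}}]
\label{thm:tools}
Let $1<\beta<2$, and for $w>0$ let $\Phi(w)$ be the positive root of
$\Phi+\Phi^\beta=w$.
\begin{enumerate}
\item For each $t>0$, $e^{-t\Phi}$ is the Laplace transform of a probability
density $f_t$ on $(0,\infty)$ that is a generalized gamma convolution. In
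particular, $\Phi$ extends to a holomorphic map of $\Omega$ into itself.
\item Suppose that the density of a generalized gamma convolution, extended by
zero, is smooth on $\mathbb R$. Then for every $k\ge0$ its $k$th derivative
tends to zero at $\pm\infty$ and changes sign exactly $k$ times.
\end{enumerate}
\end{theorem}

Section~\ref{sec:problem} states the problem and reduces it to counting sign
changes. The lower bounds are proved in Section~\ref{sec:lower}
(Theorems~\ref{thm:lower} and~\ref{thm:opposite}). Section~\ref{sec:upper}
gives the linear upper bound, for any finite number of fractional terms with
positive coefficients (Theorem~\ref{thm:upper}). Two examples in low dimension
are worked out in Section~\ref{sec:examples}.

\section{The time-optimal problem}
\label{sec:problem}

Let $\a\in(0,1)$ and $MN\ne0$. After multiplying the equation by $-1$ if
necessary, we take $M>0$. Given distinct $x_0,x_1\in\mathbb R^n$, the problem
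is
\begin{equation}
\label{cost}
\mathrm{minimize}\quad J(x,u,T)=\int_0^T dt
\end{equation}
subject to
\begin{equation}
\label{system}
M\dot x+N\,\CD^\a x=Ax+bu,\qquad x(0)=x_0,\quad x(T)=x_1,\quad |u|\le1 .
\end{equation}
The control is measurable and the state is absolutely continuous. Writing
$u=\sin v$ puts this in the form of \cite[Corollary~1, case~2]{PAT}, with $n$
states. We always assume that $b,Ab,\dots,A^{n-1}b$ span $\mathbb R^n$.

We denote by $S_n$ the supremum of the number of switchings of an optimal
control, over all data $A,b,x_0,x_1$ such that $A$ has real spectrum. We denote
by $S_n^-$ the same supremum when the spectrum lies in $(-\infty,0)$. Thus
$S_n^-\le S_n$.

The Caputo derivative is homogeneous under dilations of time. Dilating by
$|M/N|^{1/(1-\a)}$ and multiplying $A$ and $b$ by a positive constant, we may
assume that $M=1$ and $N=\pm1$.

\subsection{Switching functions}

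Put $\psi(z)=z+Nz^\a$. The solution of the initial value problem is
$$
x(t)=x_0+\int_0^tG(s)\bigl(Ax_0+bu(t-s)\bigr)\,ds,
$$
where $G$ has Laplace transform $(\psi(z)I-A)^{-1}$. Termwise inversion gives
\begin{equation}
\label{series}
G(t)=\sum_{k,j\ge0}\binom{k+j}{j}(-N)^jA^k
\frac{t^{k+(1-\a)j}}{\Gamma(k+1+(1-\a)j)} .
\end{equation}
Hence $G$ is continuous in $(t,A,N)$ and analytic in $t>0$. For a vector
$p\neq0$, set
$$
R(w)=p^\top(wI-A)^{-1}b,\qquad \sigma_R(t)=p^\top G(t)b .
$$
The Laplace transform of $\sigma_R$ is $R\circ\psi$. The rank condition gives
$R\ne0$, so the positive zeros of $\sigma_R$ are isolated. We write $Z(f)$ for
the number of sign changes of $f$ on $(0,\infty)$. This number is lower
semicontinuous under pointwise convergence.

Let $u$ be optimal, with terminal time $T$, and put
$y(t)=x_1-x_0-\int_0^tG(s)Ax_0\,ds$. For $t<T$, the point $y(t)$ lies outside
the convex set of all $\int_0^tG(s)b\,v(s)\,ds$ with $|v|\le1$. So there is a
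unit vector $p_t$ with $p_t^\top y(t)\ge\int_0^t|p_t^\top G(s)b|\,ds$. A limit
point $p$ of $p_t$, as $t\uparrow T$, satisfies
$$
\int_0^T\sigma_R(s)u(T-s)\,ds=p^\top y(T)\ge\int_0^T|\sigma_R(s)|\,ds .
$$
Therefore $u(t)=\sgn\sigma_R(T-t)$ almost everywhere.

Conversely, every nonzero real rational function $R=P/Q$ with
$\deg P<\deg Q=n$ arises from a controllable pair in companion form. Given
$T>0$, take
\begin{equation}
\label{target}
x_0=0,\qquad x_1=\int_0^TG(s)b\,\sgn\sigma_R(s)\,ds .
\end{equation}
For $t<T$ every trajectory satisfies
$p^\top x(t)\le\int_0^t|\sigma_R|<p^\top x_1$. At time $T$, equality forces
$u(t)=\sgn\sigma_R(T-t)$, which is thus the unique optimal control. Since $T$
is arbitrary, we have obtained the following.

\begin{proposition}
\label{prop:reduction}
$S_n$ is the supremum of $Z(\sigma_R)$ over all nonzero real rational functions
$R=P/Q$ such that $\deg P<\deg Q=n$ and $Q$ has only real zeros. The same holds
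for $S_n^-$, with negative zeros.
\end{proposition}

\begin{remark}
The function $\lambda(t)=-G(T-t)^\top p$ solves
$\dot\lambda-N\,{}_tD_T^\a\lambda=-A^\top\lambda$, the adjoint equation of
\cite{PAT}. We are therefore counting the sign changes of a component of their
multiplier.
\end{remark}

\subsection{An integral representation}

Let $N=1$ and
$$
\gamma(r)=\psi(re^{i\pi})=-r+r^\a e^{i\pi\a},\qquad r>0 .
$$
We have $\psi(z)\sim z$ at infinity and $\Im\psi(z)>0$ for $0<\arg z\le\pi$. On
the positive axis, $\psi$ increases from $0$ to $\infty$ with $\psi'>0$. Suppose
that the poles of $R$ are real and nonzero, and that the positive ones are
simple. Folding the Bromwich contour around the negative axis gives
\begin{equation}
\label{spectral}
\sigma_R(t)=\sum_{l=1}^{n_+}a_le^{z_lt}
-\frac1\pi\int_0^\infty e^{-rt}\Im R(\gamma(r))\,dr .
\end{equation}
Here $n_+$ is the number of positive poles, $z_l>0$ and $a_l\in\mathbb R$. The
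Laplace transform of a signed measure on $\mathbb R$ has no more sign changes
than the measure \cite[Chapter~5]{Karlin}. Hence
\begin{equation}
\label{descartes}
Z(\sigma_R)\le n_++Z(\Im R\circ\gamma).
\end{equation}
By \eqref{series} and semicontinuity, upper bounds for $S_n$ and $S_n^-$ need
only be checked when all poles are simple and nonzero.

\section{Lower bounds}
\label{sec:lower}

\subsection{Coefficients of the same sign}

For a real polynomial $P$, define $\sigma_P$ by the integral term in
\eqref{spectral}, including the factor $-1/\pi$. For $P=w^k$, $k\ge1$, the
binomial and reflection formulas give
\begin{equation}
\label{hk}
h_k(t):=\sigma_{w^k}(t)=\sum_{j=1}^k\binom kj
\frac{t^{-1-k+j(1-\a)}}{\Gamma(-k+j(1-\a))}.
\end{equation}
In particular, as $t\to0$,
\begin{equation}
\label{hk0}
h_k(t)\sim\frac{k\,t^{-k-\a}}{\Gamma(1-k-\a)},
\quad\text{which has sign }(-1)^k .
\end{equation}
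The functions $\sigma_P$ describe what remains of a switching function after
$n$ very fast modes have decayed. The decay itself contributes further sign
changes.

\begin{lemma}
\label{lem:fast}
If $N=1$ and $\deg P\le n$, then $S_n^-\ge n-1+Z(\sigma_P)$.
\end{lemma}

\begin{proof}
By semicontinuity and scaling we may take $P$ monic of degree $n$. The function
$R_\e(w)=P(w)(1+\e w)^{-n}-\e^{-n}$ is admissible for $S_n^-$ when $\e>0$ is
small. Since
$$
|1+\e\gamma(r)|\ge\frac{\Im\gamma(r)}{|\gamma(r)|}
\ge\frac{\sin\pi\a}{1+r^{1-\a}},
$$
dominated convergence gives $\sigma_{R_\e}(t)\to\sigma_P(t)$ for each $t>0$.

On the other hand, $\tau\mapsto\e^{n+1}\sigma_{R_\e}(\e\tau)$ has Laplace
transform $\widetilde R_\e(z+\e^{1-\a}z^\a)$, where
$\widetilde R_\e(w)=\e^nP(w/\e)(1+w)^{-n}-1$. This is a switching function with
fixed $A$ and $b$, with convergent $p$, and with $N=\e^{1-\a}\to0$. By
\eqref{series}, it converges pointwise to the inverse transform of
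$z^n(1+z)^{-n}-1$. That inverse transform is $-e^{-\tau}L^{(1)}_{n-1}(\tau)$,
and the Laguerre polynomial has $n-1$ simple positive zeros.

So for small $\e$ the function $\sigma_{R_\e}$ has at least $n-1$ sign changes
at times $O(\e)$, and at least $Z(\sigma_P)$ more at times bounded away from
zero.
\end{proof}

Next we show that $h_1,h_2,\dots$ form a Sturm sequence when $\a>1/2$. Formula
\eqref{kendall} below is a form of Kendall's identity, which is also the basis
of \cite{BKKK}.

\begin{lemma}
\label{lem:sturm}
Let $1/2<\a<1$, $k\ge2$ and $t>0$. If $h_k(t)=0$, then
$h_{k-1}(t)h_{k+1}(t)<0$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:tools} with $\beta=1/\a$, and write $f=f_t$. By analytic
continuation from the positive axis, the identities
$$
\Phi(\psi(z))=z^\a,\qquad
\beta\log\Phi(w)+\log\bigl(1+\Phi(w)^{1-\beta}\bigr)=\log w
$$
hold in $\Omega$. Since $|\Phi(w)|\to\infty$ as $|w|\to\infty$, the second one
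gives $\Phi(w)\sim w^\a$ uniformly in $\Omega$. Therefore
$$
f(\xi)=\frac1{2\pi i}\int_{\Re w=1}e^{w\xi-t\Phi(w)}\,dw
$$
is smooth on $\mathbb R$.

Fix $\pi/2<\varphi<\pi/(2\a)$, and let $\mathcal C$ consist of the two rays
$1+re^{\pm i\varphi}$, $r\ge0$. The curve $\psi(\mathcal C)$ lies in $\Omega$
and has asymptotic directions $\pm\varphi$. For $\xi>0$ we may move the path of
integration to this curve. This shows that $f$ is analytic on $(0,\infty)$.
Differentiating, setting $\xi=t$ and $w=\psi(z)$, and integrating by parts, we
get for $l\ge1$
\begin{equation}
\label{kendall}
f^{(l-1)}(t)=\frac1{2\pi i}\int_{\mathcal C}\psi^{l-1}\psi'e^{tz}\,dz
=-\frac tl\cdot\frac1{2\pi i}\int_{\mathcal C}\psi^le^{tz}\,dz
=-\frac tl\,h_l(t).
\end{equation}

Any $j$ distinct positive zeros of $f^{(l)}$ cut $(0,\infty)$ into $j+1$
intervals. The function $f^{(l)}$ tends to zero at both ends of each interval
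and is not identically zero there, so $f^{(l+1)}$ changes sign in each of them.
By Theorem~\ref{thm:tools}, $j\le l$. Hence every $f^{(l)}$ has exactly $l$
positive zeros, and $f^{(l+1)}$ has one zero in each of the resulting open
intervals and no others.

In particular, consecutive derivatives have no common positive zero. Moreover,
each positive zero of $f^{(l)}$, $l\ge1$, is a local maximum point of
$|f^{(l-1)}|$. So $f^{(l-1)}f^{(l+1)}<0$ at such a zero, and \eqref{kendall}
gives the claim.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $M,N>0$ and $n\ge1$.
\begin{enumerate}
\item For every $\a\in(0,1)$ we have $S_n^-\ge2n-2$. Equality holds if
$\a=1/2$.
\item If $1/2<\a<1$, then $S_n^-\ge3n-3-\lfloor n\a\rfloor$.
\item There is $\a_n>0$ such that $S_n^-\ge3n-3$ whenever $0<\a<\a_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use a simple observation. Suppose that $f\not\equiv0$ has finitely many sign
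changes, and that near one end of $(0,\infty)$ the function $g$ has a strict
sign and $f/g\to0$. Then $Z(f+\eta g)\ge Z(f)+1$ for small $\eta$ of a suitable
sign.

(1) Start from $h_1$ and add small multiples of $h_2,\dots,h_n$ in turn. By
\eqref{hk0}, this gives a polynomial $P$ of degree $n$ with
$Z(\sigma_P)\ge n-1$. Lemma~\ref{lem:fast} yields the lower bound. If $\a=1/2$
and $R=\sum_{l=1}^n c_l/(w+\mu_l)$ with $\mu_l>0$, then
\begin{equation}
\label{half}
\Im R(\gamma(r))=-\sqrt r\sum_{l=1}^n\frac{c_l}{(r-\mu_l)^2+r}.
\end{equation}
The sum has a numerator of degree at most $2n-2$, so \eqref{descartes} gives
equality.

(2) Let $V(t)$ be the number of sign changes in the sequence
$h_1(t),\dots,h_n(t)$. Each $h_k$ has finitely many zeros, and $h_1<0$. By
Lemma~\ref{lem:sturm}, the values of $V$ on the two sides of a point differ
only if $h_n$ changes sign there, and then they differ by one. By \eqref{hk0},
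$V(t)=n-1$ for small $t$.

Put $e_k=k\a$ if $k\a\notin\mathbb Z$, and $e_k=k\a+1-\a$ otherwise. In both
cases $e_k\notin\mathbb Z$ and $\lfloor e_k\rfloor=\lfloor k\a\rfloor$. By
\eqref{hk}, as $t\to\infty$ the function $h_k$ is asymptotic to a positive
multiple of $t^{-1-e_k}/\Gamma(-e_k)$, whose sign is
$(-1)^{\lfloor k\a\rfloor+1}$. So $V(t)=\lfloor n\a\rfloor$ for large $t$, and
$$
Z(h_n)\ge n-1-\lfloor n\a\rfloor .
$$
Because $\a>1/2$, we have $e_k<(k+1)\a\le e_{k+1}$. Adding small multiples of
$h_{n-1},\dots,h_1$ in turn therefore creates $n-1$ more sign changes, at large
times. Lemma~\ref{lem:fast} adds another $n-1$.

(3) Let $P_k(w)=((w-\a^\a)/\a)^k$. As $\a\to0$,
$$
\frac{\gamma(\a r)-\a^\a}{\a}\to \log r-r+i\pi ,
$$
and the left side is bounded in modulus by $C(1+r)(1+|\log r|)$. Hence
$$
\frac1\a\,\sigma_{P_k}(t/\a)\to
\ell_k(t):=-\frac1\pi\int_0^\infty e^{-rt}\Im(\log r-r+i\pi)^k\,dr .
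$$
The expression $\Im(X+i\pi)^k$ is a polynomial in $X$ with leading term
$\pi kX^{k-1}$. Substituting $r=r'/t$, we find
$$
\ell_k(t)\sim(-1)^kk!\,t^{-k}\quad(t\to0),\qquad
\ell_k(t)\sim(-1)^k\frac{k(\log t)^{k-1}}{t}\quad(t\to\infty).
$$
Thus, at both ends, $\ell_{k+1}$ dominates $\ell_k$ and has the opposite sign.
Starting from $\ell_1$ and adding small positive multiples of
$\ell_2,\dots,\ell_n$, we gain two sign changes at each step. The resulting
$2n-2$ sign changes persist for small $\a$, and Lemma~\ref{lem:fast} applies.
\end{proof}

\subsection{Coefficients of opposite signs}

The formulation in \cite{PAT} places no sign condition on $M$ and $N$. A
switching bound needs one.

\begin{theorem}
\label{thm:opposite}
If $M>0>N$, then $S_n^-=\infty$ for every $n\ge1$ and $\a\in(0,1)$.
\end{theorem}

\begin{proof}
Now $\psi(z)=z-z^\a$. Put $y=(\sin\frac{\pi\a}2)^{1/(1-\a)}$ and
$\mu=y^\a\cos\frac{\pi\a}2$, so that $\psi(iy)+\mu=0$. Since
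$\sin\frac{\pi\a}2>\a$ and $\cos\frac{\pi\a}2>1-\a$,
$$
\mu>(1-\a)\a^{\a/(1-\a)}=-\min_{z\ge0}\psi(z).
$$
Take $R=1/(w+\mu)$. It is admissible for every $n$, because $P$ and $Q$ may
have common factors. The transform $1/(\psi+\mu)$ of $\sigma_R$ is analytic and
bounded on $(0,\infty)$.

Suppose that $\sigma_R$ has constant sign for large $t$. By Landau's theorem
\cite[Chapter~II, Theorem~5b]{Widder}, the abscissa of convergence of its
transform, if finite, is a singular point. So this abscissa is at most $0$.
Monotone convergence then gives $\sigma_R\in L^1(0,\infty)$, and
$1/(\psi+\mu)$ is bounded on $\Re z>0$. This contradicts $\psi(iy)+\mu=0$.
\end{proof}

\section{A linear upper bound}
\label{sec:upper}

Our argument allows several fractional terms. Consider the dynamics
\begin{equation}
\label{multi}
\dot x+\sum_{k=1}^mN_k\,\CD^{\a_k}x=Ax+bu,
\qquad N_k>0,\quad 0<\a_1<\dots<\a_m<1 ,
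\end{equation}
and put $\psi(z)=z+\sum N_kz^{\a_k}$ and $\gamma(r)=\psi(re^{i\pi})$. The kernel
$G$ is again obtained by termwise inversion, and $\psi$ has the properties
listed before \eqref{spectral}. So Proposition~\ref{prop:reduction} and
\eqref{descartes} hold with the same proofs.

\begin{theorem}
\label{thm:upper}
There is a constant $C$, depending only on the numbers $N_k$ and $\a_k$, with
the following property. If $A$ is an $n\times n$ matrix with real spectrum and
$(A,b)$ satisfies the rank condition, then every time-optimal control of
\eqref{multi} with $|u|\le1$ switches at most $Cn$ times. In particular,
$S_n\le C_\a n$ for all $M,N>0$ and $\a\in(0,1)$.
\end{theorem}

We deduce this from a zero estimate. Let $|a|=1$, let $c_1,\dots,c_m$ be
nonreal, and let $\nu_1,\dots,\nu_m$ be real numbers of one sign, not all
rational, with $0<|\nu_1|<\dots<|\nu_m|$. Define the entire functions
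\begin{equation}
\label{curves}
\gamma_+(s)=ae^s\Bigl(1+\sum_kc_ke^{\nu_ks}\Bigr),\qquad
\gamma_-(s)=\bar ae^s\Bigl(1+\sum_k\bar c_ke^{\nu_ks}\Bigr).
\end{equation}
Let $I$ be a real half-line on which $\nu_1s$ is bounded above.

\begin{theorem}
\label{thm:zeros}
Let $P,Q$ be real polynomials of degree at most $n$, such that $Q$ has only
real zeros and $R=P/Q$ is not constant. Put
$$
B(w,w')=P(w)Q(w')-P(w')Q(w),\qquad W(s)=B(\gamma_+(s),\gamma_-(s)).
$$
Then $W$ has at most $Cn$ zeros in $I$, where $C$ depends only on $\gamma_+$
and $I$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{descartes}, it suffices to bound the number of sign changes of
$$
\Im R(\gamma(r))=\frac{B(\gamma(r),\overline{\gamma(r)})}{2i\,|Q(\gamma(r))|^2}.
$$
If the orders are rational with common denominator $q$, the numerator is a
polynomial of degree at most $2qn$ in $r^{1/q}$, and we are done.

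Otherwise we apply Theorem~\ref{thm:zeros} twice. For $r\ge1$, put $e^s=r$. Then
$\gamma(r)$ has the form $\gamma_+(s)$ with $a=-1$, exponents $\a_k-1$ and
coefficients $-N_ke^{i\pi\a_k}$. For $r\le1$, put $e^s=N_1r^{\a_1}$. Then
$a=e^{i\pi\a_1}$, the exponents are $\beta/\a_1-1$ for
$\beta\in\{\a_2,\dots,\a_m,1\}$, and the coefficients have arguments
$\pi(\beta-\a_1)\in(0,\pi)$. In each case some exponent is irrational.
\end{proof}

The rest of the section proves Theorem~\ref{thm:zeros}. We cut $I$ into unit
intervals and attach to each a local degree $d_j$, in such a way that
$\sum d_j=O(n)$.

\subsection{Local degrees}

All constants below are independent of $P$, $Q$, $n$ and $j$. Let $\nu$ be the
first irrational number among $\nu_1,\dots,\nu_m$. The index $j$ runs over the
integers with $\nu j<0$ and $|j|\ge j_0$, where $j_0$ is a large constant. Put
$$
I_j=[j-\tfrac12,j+\tfrac12],\qquad \e_j=e^{\nu j},\qquad
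\Pi_j=\{s:|\Re s-j|\le2,\ |\Im s|\le L\},
$$
and let $\cN_j$ be the number of zeros of $W$ in $I_j$. The constant $L\ge1$
depends only on the exponents $\nu_k$. It must be large enough for
Lemma~\ref{lem:move} and for \eqref{vandermonde} below. Set $H'=2L+8$ and
$H=5H'$.

A disc of radius $L+3$ centred in $\Pi_j$ contains $I_j$, and the concentric
disc of twice that radius lies in the strip $|\Re s-j|\le H'$. Jensen's formula
therefore gives the following rule.
\begin{itemize}
\item[(J)] Let $\Lambda$ be a real affine function. If
$\log|W(s)|\le\Lambda(\Re s)$ for $|\Re s-j|\le H'$, and
$\log|W(s)|\ge\Lambda(\Re s)-D$ at some $s\in\Pi_j$, then $\cN_j\le D/\log2$.
\end{itemize}

We may assume that $Q=\prod_l(w-\xi_l)$ is monic. Define
$$
\cB(v)=\log\max_{|w|,|w'|\le e^v}|B(w,w')|,\qquad
\cQ(v)=\sum_l\log(e^v+|\xi_l|).
$$
These functions are convex, with slopes in $[0,2n]$ and $[0,n]$ respectively.
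Derivatives of convex functions will be right derivatives.

For a polynomial $F\ne0$, let $\omega_F(v)$ be the logarithm of the ratio of
the maximum to the minimum of $|F|$ on $|w|=e^v$. Factoring $F$ and using
$\int_{\mathbb R}\log\coth(|v|/2)\,dv=\pi^2/2$, we get
$\int_{\mathbb R}\omega_F\le\frac{\pi^2}2\deg F$. Put
$\omega=\omega_{P'Q-PQ'}+2\omega_Q$, and choose $v_j\in I_j$ with
$\omega(v_j)\le\int_{I_j}\omega$. Finally, set
$$
d_j=\omega(v_j)+ne^{\nu_1j}+\bigl[\cB'+\cQ'\bigr]_{j-H}^{j+H},
\qquad E_j=d_j+\log(2n).
$$
Each of the three terms in $d_j$ has sum $O(n)$, so
\begin{equation}
\label{sumd}
\sum_jd_j\le Cn .
\end{equation}

On $[j-H,j+H]$, each of $\cB$ and $\cQ$ is within $Cd_j$ of its tangent line at
any point of that interval. For $|\Re s-j|\le H$ we have
$\log|\gamma_\pm(s)|=\Re s+O(e^{\nu_1j})$, and hence
\begin{equation}
\label{Wupper}
\log|W(s)|\le\cB(\Re s)+Cd_j .
\end{equation}

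We also need a lower bound for $Q$ away from the real axis. Fix $\delta>0$. If
$|w|=e^v$, $|v-j|\le2$ and $|\Im w|\ge\delta|w|/2$, then
\begin{equation}
\label{Qlower}
\log|Q(w)|\ge\cQ(v)-C_\delta d_j .
\end{equation}
To see this, put $\tau_l(v)=e^v|\xi_l|/(e^v+|\xi_l|)^2\le1/4$. Since $\xi_l$ is
real,
$$
\frac{|w-\xi_l|^2}{(e^v+|\xi_l|)^2}=1-2(1\pm\cos\arg w)\tau_l
\ge e^{-C_\delta\tau_l}.
$$
Moreover $\sum\tau_l=\cQ''$ and $|\tau_l'|\le\tau_l$. So
$\sum\tau_l(v)\le C\int_{j-H}^{j+H}\cQ''\le Cd_j$, which proves \eqref{Qlower}.

\subsection{A lower bound at every scale}

If $W$ is small, then $R$ takes nearly equal values at $\gamma_+(s)$ and
$\gamma_-(s)$. The irrationality of $\nu$ lets us combine two such relations
into a short step in any direction.

\begin{lemma}
\label{lem:move}
Let $\bigl|\log|w_0|-j\bigr|\le1$, and let a direction in $\mathbb C$ be given.
There are $s',s''\in\Pi_j$ with $\gamma_+(s')=w_0$ and
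$\gamma_-(s')=\gamma_-(s'')$ such that $w_1=\gamma_+(s'')$ satisfies
$$
C^{-1}\e_j|w_0|\le|w_1-w_0|\le C\e_j|w_0|,
$$
and $w_1-w_0$ makes an angle of at most $\pi/4$ with the given direction.
\end{lemma}

\begin{proof}
Let $c$ be the coefficient $c_k$ of the exponent $\nu$. Let $q\ge1$ be a common
denominator of the rational exponents. The error terms below refer to
$|j|\to\infty$ and are uniform on $|\Re s-j|\le3$. On this strip,
$\gamma_+(s)=ae^s(1+o(1))$ and $\gamma_\pm'/\gamma_\pm=1+o(1)$.

For every integer $l$, the equation $\gamma_+(s')=w_0$ therefore has a solution
$s'=\operatorname{Log}(w_0/a)+2\pi il+o(1)$. Put
$\chi=(e^{2\pi iq\nu}-1)e^{\nu s'}$, so that $|\chi|$ is comparable to $\e_j$.
The shift $s'\mapsto s'+2\pi iq$ does not change the terms with rational
exponents. It multiplies $\gamma_+$ by $1+c\chi+o(\e_j)$ and $\gamma_-$ by
$1+\bar c\chi+o(\e_j)$. Hence $\gamma_-(s'')=\gamma_-(s')$ for some
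$s''=s'+2\pi iq-\bar c\chi+o(\e_j)$, and then
$$
w_1/w_0=1+(c-\bar c)\chi+o(\e_j),\qquad c-\bar c\ne0 .
$$
Choose $l_0$ so that every point of the unit circle is within angle $\pi/8$ of
some $e^{2\pi il\nu}$ with $0\le l\le l_0$. One of these $l$ gives the required
direction. It suffices to take $L\ge2\pi(l_0+q+1)$.
\end{proof}

\begin{lemma}
\label{lem:local}
For each $j$ there is $s_j\in\Pi_j$ with
\begin{equation}
\label{Wlower}
\log|W(s_j)|\ge\cB(\Re s_j)+\log\e_j-CE_j .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\zeta$ with $|\zeta|=1$ such that $\zeta$ and $\bar a^2\zeta$ are nonreal.
Fix $0<\delta<1/8$ with $4\delta<\min(|\Im\zeta|,|\Im(\bar a^2\zeta)|)$. Write
$\rho=e^{v_j}$ and $\mathcal D=\cB-2\cQ$.

The maximum that defines $\cB(v_j)$ is attained with $|w|=|w'|=\rho$. Since
$\omega(v_j)<\infty$, $Q$ has no zero on this circle. Integrating $R'$ along
the circle, we find
$$
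e^{\cB(v_j)}\le e^{2\cQ(v_j)}\,\pi\rho\max_{|w|=\rho}|R'(w)|
\le\pi e^{2\cQ(v_j)+\omega(v_j)}\rho\,|R'(\rho\zeta)| .
$$

Let $\Delta$ be the closed disc with radius $\delta\rho$ and centre
$w_*=\rho\zeta\bigl(1\mp\delta(1-1/n)\bigr)$. We take the upper sign if
$\mathcal D'(v_j)\ge0$ and the lower sign otherwise. In the first case
$|w|\le\rho(1+\delta/n)$ on $\Delta$, and in the second
$|w|\ge\rho(1-\delta/n)$. As $|\mathcal D'|\le2n$, comparison with the tangent
line at $v_j$ gives
$$
\mathcal D(\log|w|)\le\mathcal D(v_j)+CE_j\qquad(w\in\Delta).
$$

The disc $\Delta$ misses the real axis, so $R$ is holomorphic on it. Let
$\Theta=\max_\Delta|R-R(w_*)|$. The point $\rho\zeta$ lies in $\Delta$, at
distance $\delta\rho/n$ from the boundary. Cauchy's estimate gives
$\Theta\ge(\delta\rho/n)|R'(\rho\zeta)|$. Together with the two preceding
displays, this yields
\begin{equation}
\label{Theta}
\log\Theta\ge\mathcal D(\log|w|)-CE_j\qquad(w\in\Delta).
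\end{equation}

Let $\Theta$ be attained at $w_0\in\partial\Delta$. Apply Lemma~\ref{lem:move}
with the direction of the inward normal. For large $j_0$ we get
$|w_1-w_*|\le(1-\e_j/C)\delta\rho$. By Schwarz's lemma,
$|R(w_1)-R(w_*)|\le(1-\e_j/C)\Theta$, and so
$$
|R(w_0)-R(w_1)|\ge\e_j\Theta/C .
$$

The point $w'=\gamma_-(s')=\gamma_-(s'')$ equals $\bar a^2w_0(1+o(1))$. By the
choice of $\delta$, estimate \eqref{Qlower} applies at $w_0$, $w_1$ and $w'$. By
the triangle inequality, one of the points $s_j\in\{s',s''\}$ satisfies
$$
|R(\gamma_+(s_j))-R(\gamma_-(s_j))|\ge\e_j\Theta/(2C).
$$
Multiply this by $|Q(\gamma_+(s_j))Q(\gamma_-(s_j))|$. Then use \eqref{Qlower},
and use \eqref{Theta} with $w=\gamma_+(s_j)$. Replacing
$\log|\gamma_\pm(s_j)|$ by $\Re s_j$ in $\cB$ and $\cQ$ costs at most
$Cne^{\nu_1j}\le Cd_j$. This gives \eqref{Wlower}.
\end{proof}

\subsection{Summation over the scales}

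\begin{proof}[Proof of Theorem~\ref{thm:zeros}]
The part of $I$ not covered by the intervals $I_j$ lies in a fixed bounded
interval. Take $j$ with $|j|=j_0$. On any fixed disc we have
$\log|W|\le\cB(j)+Cn$, while \eqref{sumd} and \eqref{Wlower} give
$\log|W(s_j)|\ge\cB(j)-Cn$. By Jensen's formula, this part of $I$ contains at
most $Cn$ zeros.

Call $j$ \emph{near} if $|j|<C_1E_j$, and \emph{far} otherwise. The large
constant $C_1$ is chosen in the treatment of the far indices.

\emph{Near indices.} By (J), \eqref{Wupper} and \eqref{Wlower},
$\cN_j\le C(E_j+|j|)$. For a near index this is at most $C(1+C_1)E_j$. By
\eqref{sumd}, the near indices with $d_j\ge\log(2n)$ contribute $O(n)$ zeros.
The other near indices satisfy $|j|<2C_1\log(2n)$, so they contribute
$O(\log^2(2n))$ zeros.

\emph{Far indices: approximation by $O(n)$ exponentials.} Fix an integer $K$
with $K|\nu_1|\ge2|\nu|$, and consider the polynomial in $\tau$
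$$
B\Bigl(ae^s\bigl(1+\tau\textstyle\sum c_ke^{\nu_ks}\bigr),\
\bar ae^s\bigl(1+\tau\sum\bar c_ke^{\nu_ks}\bigr)\Bigr).
$$
Its value at $\tau=1$ is $W(s)$. Let $W_0(s)$ be the sum of its coefficients of
degree less than $K$. Then $W_0(s)=\sum_\mu g_\mu e^{\mu s}$. The exponents
$\mu$ lie in an interval of length $2n+C$, and in $J$ fixed cosets of
$\mathbb Z$ that depend only on the $\nu_k$. So the exponents are separated by
a fixed gap, and there are at most $Cn$ of them.

For $|\Re s-j|\le H$ and $|\tau|\le(ne^{\nu_1j})^{-1}$, the polynomial is
bounded by $Ce^{\cB(\Re s)}$. If $j$ is far and $C_1$ is large, this radius is
at least $2$. Cauchy's estimates then give, on the same strip,
\begin{equation}
\label{trunc}
|W_0(s)|\le Ce^{\cB(\Re s)},\qquad
|W(s)-W_0(s)|\le Cn^K\e_j^2\,e^{\cB(\Re s)} .
\end{equation}
By \eqref{Wlower}, $|W_0(s_j)|\ge|W(s_j)|/2$ if $C_1$ is large. In particular
$W_0\not\equiv0$.

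Define the convex, piecewise linear function
$$
\cT(v)=\max_\mu\,(\log|g_\mu|+\mu v).
$$
Taking mean values along vertical lines gives
$e^{\cT(v)}\le\sup_{\Re s=v}|W_0(s)|\le Cn\,e^{\cT(v)}$. Let $\Lambda$ be the
tangent line of $\cB$ at $j$, and let $v_*=\Re s_j$. Then
$$
\cT-\Lambda\le CE_j\ \text{ on }[j-H,j+H],\qquad
(\cT-\Lambda)(v_*)\ge\log\e_j-CE_j .
$$
If $|v-j|\le H'$, then for one choice of sign we can write
$v_*=(1-\vartheta)v+\vartheta(j\pm H)$ with
$0\le\vartheta\le(H'+2)/(H-2)\le1/4$. Convexity gives
$\cT(v)\ge\cB(v)+\frac43\log\e_j-CE_j$. By \eqref{trunc}, therefore,
\begin{equation}
\label{relative}
|W(s)-W_0(s)|\le\e_j^{2/3}e^{CE_j}e^{\cT(\Re s)}\le\eta\,e^{\cT(\Re s)}
\qquad(|\Re s-j|\le H').
\end{equation}
The constant $\eta\in(0,1/4)$ can be made as small as we wish by increasing
$C_1$.

\emph{Far indices: only $O(n)$ intervals contain zeros.} Suppose that $\cT$ is
affine on $[v-h,v+h]$, with slope $\mu_0$. Evaluating at the two ends gives
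$|g_\mu|e^{\mu v}\le e^{\cT(v)-h|\mu-\mu_0|}$ for all $\mu$. The exponents are
separated, so for a large constant $h$ the terms with $\mu\ne\mu_0$ add up to
at most $\frac12e^{\cT(v)}$. If also $v\in I_j$ with $j$ far, then
$W(v)\ne0$ by \eqref{relative}. Since $\cT$ has at most $Cn$ corners, at most
$Cn$ far indices have $\cN_j>0$.

\emph{Far indices: zeros in one interval.} Let
$t_j=[\cT']_{j-H}^{j+H}$, so that $\sum t_j\le Cn$. Put $\mu_0=\cT'(j)$. For
$|v-j|\le H'$,
$$
|g_\mu|e^{\mu v+|\mu-\mu_0|}\le\max_\pm e^{\cT(v\pm1)\mp\mu_0}
\le e^{\cT(j)+\mu_0(v-j)+Ct_j}.
$$
Summing over $\mu$ and using \eqref{relative}, we obtain
$$
\log|W(s)|\le\cT(j)+\mu_0(\Re s-j)+C(1+t_j)\qquad(|\Re s-j|\le H').
$$

For a lower bound, split $W_0$ into $J$ parts according to the cosets of the
exponents. The shift $s\mapsto s+2\pi i$ multiplies these parts by distinct
fixed numbers of modulus one. By inverting a Vandermonde matrix, we write each
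part as a fixed linear combination of $W_0(s+2\pi il)$, $0\le l<J$. The modulus
of each part has period $2\pi i$. So, with $L\ge2\pi J$,
\begin{equation}
\label{vandermonde}
e^{\cT(j)}\le\sup_{\Re s=j}|W_0(s)|\le C\max_{0\le y\le L}|W_0(j+iy)| .
\end{equation}
If $\eta$ is small, then \eqref{relative} and \eqref{vandermonde} give a point
of $\Pi_j$ with real part $j$ at which $\log|W|\ge\cT(j)-C$. By (J),
$\cN_j\le C(1+t_j)$. Summing over the $O(n)$ far indices with $\cN_j>0$ gives
$O(n)$ zeros, which completes the proof.
\end{proof}

\begin{remark}
No Diophantine condition on the orders was used. The constant does depend on
them, and we do not know whether $\sup_\a C_\a$ can be taken finite. By
Theorem~\ref{thm:lower}, $C_\a\ge3-\a$ for $\a>1/2$, and a constant valid for
all $\a$ would have to be at least $3$.
\end{remark}

\section{Examples}
\label{sec:examples}

The first example uses the operator of the numerical experiments in \cite{PAT}.

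\begin{example}
Let $M=N=1$, $\a=1/2$, $A=\operatorname{diag}(-1,-2)$ and $b=(1,1)^\top$. Then
$Gb=(g_1,g_2)^\top$ with $g_1(0)=g_2(0)=1$. By \eqref{spectral} and
\eqref{half},
\begin{align*}
g_2(t)&=\frac1\pi\int_0^\infty\frac{e^{-rt}\,r^{1/2}}{r^2-3r+4}\,dr,\\
g_1(t)-4g_2(t)&=\frac1\pi\int_0^\infty
\frac{e^{-rt}\,r^{3/2}(1-3r)}{(r^2-r+1)(r^2-3r+4)}\,dr .
\end{align*}
For large $t$ both functions are positive, of orders $t^{-3/2}$ and $t^{-5/2}$
respectively. For small $\eta>0$, the switching function $g_1-(4+\eta)g_2$ is
therefore negative at $0$, positive at some later time, and negative at
infinity. For the target \eqref{target} with $T$ large, the unique optimal
control switches twice. By Theorem~\ref{thm:lower}, no boundary data require
more. Without the fractional term there is at most one switching.
\end{example}

\begin{example}
Let $M=N=1$, $\a=3/5$ and $n=3$. By \eqref{hk},
$$
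h_3(t)=\frac{3\,t^{-18/5}}{\Gamma(-13/5)}+\frac{3\,t^{-16/5}}{\Gamma(-11/5)}
+\frac{t^{-14/5}}{\Gamma(-9/5)} .
$$
The coefficients have signs $-,-,+$, so $h_3$ changes sign once. At infinity,
$h_2$ is positive of order $t^{-11/5}$ and $h_1$ is negative of order
$t^{-8/5}$. Choose $\eta_2$, then $\eta_1$, then $\e$, each positive and
sufficiently small, and let
$$
R(w)=\frac{w^3-\eta_2w^2-\eta_1w}{(1+\e w)^3}-\e^{-3}.
$$
By the proof of Lemma~\ref{lem:fast}, $\sigma_R$ changes sign twice at times of
order $\e$, once near the zero of $h_3$, and twice more at large times. This
gives a problem with three states and negative spectrum whose optimal control
switches at least five times. With three states and negative spectrum, the
maximum is two for $N=0$ and four for $M=N=1$, $\a=1/2$.
\end{example}

\begin{thebibliography}{99}

\bibitem{BKKK}
J. Burridge, A. Kuznetsov, M. Kwa\'snicki and A. E. Kyprianou,
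\emph{New families of subordinators with explicit transition probability
semigroup}, Stochastic Process. Appl. \textbf{124} (2014), 3480--3495;
arXiv:1402.1062.

\bibitem{Coman}
D. Coman and E. A. Poletsky,
\emph{Polynomial estimates, exponential curves and Diophantine approximation},
Math. Res. Lett. \textbf{17} (2010), 1125--1136.

\bibitem{Dalin}
O. Dalin, A. Ovseevich and M. Margaliot,
\emph{On the asymptotic switching density in time-optimal control of linear
systems}, arXiv:2609.07431.

\bibitem{Feldbaum}
A. A. Feldbaum,
\emph{Optimal processes in automatic control systems} (in Russian),
Avtomat. i Telemekh. \textbf{14} (1953), 712--728.

\bibitem{Karlin}
S. Karlin, \emph{Total Positivity, Vol.~I}, Stanford University Press, 1968.

\bibitem{Kilbas}
A. A. Kilbas, H. M. Srivastava and J. J. Trujillo,
\emph{Theory and Applications of Fractional Differential Equations},
Elsevier, 2006.

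\bibitem{Kwasnicki}
M. Kwa\'snicki, \emph{A new class of bell-shaped functions},
Trans. Amer. Math. Soc. \textbf{373} (2020), 2255--2280; arXiv:1710.11023.

\bibitem{Matychyn}
I. Matychyn, \emph{Time-optimal control of linear fractional systems},
arXiv:1409.3946.

\bibitem{MO}
I. Matychyn and V. Onyshchenko,
\emph{Time-optimal control of linear fractional systems with variable
coefficients}, Int. J. Appl. Math. Comput. Sci. \textbf{31} (2021), 375--386.

\bibitem{Pontryagin}
L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko,
\emph{The Mathematical Theory of Optimal Processes}, Interscience, 1962.

\bibitem{PAT}
S. Pooseh, R. Almeida and D. F. M. Torres,
\emph{Fractional order optimal control problems with free terminal time},
J. Ind. Manag. Optim. \textbf{10} (2014), 363--381; arXiv:1302.1717.

\bibitem{Qin}
S. Qin, G. Wang and H. Yu,
\emph{On switching properties of time optimal controls for linear ODEs},
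arXiv:1911.07475.

\bibitem{Simon}
T. Simon, \emph{Total positivity in stable semigroups}, arXiv:1412.0132.

\bibitem{Tijdeman}
R. Tijdeman, \emph{On the number of zeros of general exponential polynomials},
Indag. Math. \textbf{33} (1971), 1--7.

\bibitem{Toth}
J. A. Toth and S. Zelditch,
\emph{Counting nodal lines which touch the boundary of an analytic domain},
J. Differential Geom. \textbf{81} (2009), 649--686.

\bibitem{Tricaud}
C. Tricaud and Y. Chen,
\emph{Time-optimal control of fractional dynamic systems},
Proc. IEEE Conference on Decision and Control (2009), 5027--5032.

\bibitem{Widder}
D. V. Widder, \emph{The Laplace Transform}, Princeton University Press, 1941.

\end{thebibliography}

\end{document}
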